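# Neural Networks and Korobov Functions: Optimality in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare neural networks with all continuous function approximators of Korobov functions, in the uniform norm, when the dimension $d$ and the accuracy $\epsilon$ both vary. If any continuous approximator reaches accuracy $\epsilon$ with $N$ parameters, then a ReLU network with $O(N(d\log\frac d\epsilon)^3)$ weights reaches accuracy $O(\epsilon)$, with absolute constants. At relative accuracy $\delta$, two hidden layers and $O(d\delta^{-2}\log\frac d\delta)$ training parameters suffice, while every deterministic method based on linear measurements has superpolynomial cost. For fixed $d\ge2$, the optimal number of parameters is $\Theta(\epsilon^{-1/2}(\log\frac1\epsilon)^{d-3/4})$. Shallow networks attain this order and sparse grids do not, which settles a question of Blanchard and Bennouna.

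## 1 Introduction

Functions with bounded mixed second derivatives, or Korobov functions, are a standard test of whether neural networks escape the curse of dimensionality. Montanelli and Du [16] approximated them with deep networks that emulate sparse grids [4]. Blanchard and Bennouna [3] did so with two hidden layers and $O(\epsilon^{-1/2}(\log\frac1\epsilon)^{3(d-1)/2})$ training parameters. They also proved that any continuous function approximator needs $\Omega(\epsilon^{-1/2}(\log\frac1\epsilon)^{(d-1)/2})$ parameters. They asked whether networks are optimal, and suggested proving that sparse grids are.

These bounds hold for fixed $d$, and their ratio is exponential in $d$. They therefore do not say whether networks are efficient, or close to optimal, in high dimension. Later work obtained faster rates with discontinuous weights [20], treated symmetric functions [11], and compared methods by counting bits [13]. To our knowledge, both questions remained open for the full class.

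Let $N_d(\epsilon)$ be the least number of parameters with which a continuous approximator reaches accuracy $\epsilon$ on the Korobov unit ball. Our contributions are the following.

- **Optimality in every dimension.** With $L=d\log\frac d\epsilon$, a ReLU network with $O(L^3N_d(c\epsilon))$ weights reaches accuracy $\epsilon$ (Theorem 4.1). All constants are absolute. The same principle holds for any class generated by a Lipschitz kernel and bounded densities (Theorem 4.3).
- **Polynomial cost for networks, but not for linear methods.** At relative accuracy $\delta$, a two-layer ReLU network of size polynomial in $d/\delta$ suffices (Theorem 3.1). Its number of training parameters is optimal up to a logarithm for $d^{-1/2}\le\delta\le10^{-3}$ (Theorem 5.3). At $\delta=1/d$, methods based on linear measurements need $d^{\Omega(\log d)}$ of them (Theorem 5.4). This includes sparse grids and the networks of [3, 16].
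- **The exact order in fixed dimension.** For $d\ge2$ we have $N_d(\epsilon)\asymp_d\epsilon^{-1/2}(\log\frac1\epsilon)^{d-3/4}$. A two-layer network with this many neurons and weights attains it (Theorems 3.2 and 5.1).

| Regime | Statement | Parameters | Ref. |
|---|---|---|---|
| $d$ fixed | sparse grid networks | $\epsilon^{-1/2}(\log\frac1\epsilon)^{3(d-1)/2}$ | [3] |
| $d$ fixed | lower bound | $\epsilon^{-1/2}(\log\frac1\epsilon)^{(d-1)/2}$ | [3] |
| $d\ge2$ fixed | two layers, and lower bound | $\epsilon^{-1/2}(\log\frac1\epsilon)^{d-3/4}$ | **This paper** |
| relative error $\delta$ | two ReLU layers | $d\delta^{-2}\log\frac d\delta$ | **This paper** |
| all $d,\epsilon$ | deep ReLU network | $L^2N_d(c\epsilon)$ | **This paper** |

*Table 1. Numbers of training parameters, up to constants.*

Our networks sample an integral representation, as in Barron [1], Rahimi and Recht [17], and Mhaskar and Mao [14]. Kunsch [8] showed that randomization can remove the curse for uniform approximation in Hilbert spaces. Our main new step is a determinant maximization that produces a sampling distribution and a matching lower bound together. It builds on Lewis's change of density [10] and Talagrand's sampling in $L^1$ [19]. Volumes play a related role in vector balancing [6], and Siegel [18] used sorting networks to discard bad local approximations.

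In fixed dimension, the closest work is the solution of the Brownian sheet small ball problem by Bilyk, Neumayer and Ullrich [2]. Malykhin and Temlyakov [12] deduced from it the entropy numbers and Kolmogorov widths of the periodic Korobov class. Theorem 5.1 uses ideas from both papers. It needs a further argument, because entropy bounds do not transfer to continuous approximators in general [5].

Section 2 contains definitions and tools. Sections 3 and 4 construct the shallow and deep networks, and Section 5 proves the remaining lower bounds.

## 2 Preliminaries

Let $\Omega=[0,1]^d$. The Korobov unit ball $K_d$ consists of the functions that vanish on $\partial\Omega$ and satisfy $\|D^\alpha f\|_\infty\le1$ for $|\alpha|_\infty\le2$. We write $|\cdot|$ for the Euclidean norm. Lipschitz constants on $\Omega$ refer to the $\ell^1$ distance. Constants are absolute unless we say that they depend on $d$.

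### 2.1 Continuous function approximators

Following DeVore, Howard and Micchelli [7], a *continuous function approximator* with $N$ parameters is a continuous map $a:K_d\to\mathbb R^N$ together with a map $\mathcal M:\mathbb R^N\to L^\infty(\Omega)$. Its error is $\sup_{f\in K_d}\|f-\mathcal M(a(f))\|_\infty$. Let $N_d(\epsilon)$ be the least $N$ that allows error at most $\epsilon$. Let $H_d(\epsilon)$ be the base-two logarithm of the least number of uniform $\epsilon$-balls covering $K_d$.

A network *approximates $K_d$ within $\epsilon$* if it is such an approximator. Thus its architecture is fixed, and only its *training parameters* depend on $f$, continuously. As in [3], a training parameter may multiply the output of a fixed subnetwork.

### 2.2 The Green kernel and the hierarchical basis

Put
$$G(x,t)=\min\{x(1-t),\,t(1-x)\},\qquad G_d(x,t)=\prod_{j=1}^dG(x_j,t_j),\qquad Tg=\int_\Omega G_d(\cdot,t)g(t)\,dt .$$
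The function $G$ is the Dirichlet Green kernel of $-d^2/dx^2$. It satisfies $\int G\,dt=x(1-x)/2$ and $\int|\partial_xG|\,dt\le1/2$. Hence
$$K_d=\{Tg:\|g\|_\infty\le1\},\qquad \max_{f\in K_d}\|f\|_\infty=8^{-d},$$
and every $f\in K_d$ is $4\cdot8^{-d}$-Lipschitz. Only $\epsilon\le8^{-d}$ is of interest, and we call $\delta=8^d\epsilon$ the *relative error*. The kernel $G_d$ is 1-Lipschitz in each argument.

For a dyadic box $R$, let $\phi_R$ be the tensor product of the hat functions of height one on its sides. The Faber–Schauder expansion of $G$ gives
$$G_d(x,t)=4^{-d}\sum_R|R|\,\phi_R(x)\phi_R(t).\tag{1}$$
Sparse grid interpolation keeps the terms with $|R|>2^{-n}$. There are $S_n=\binom{n+d-1}{d-1}$ shapes and $D_n=2^nS_n$ boxes of volume $2^{-n}$.

For $d\ge2$ and $n\ge1$, let $2^{-a(x,t)}$ be the volume of the smallest half-open dyadic box containing $x$ and $t$. Set
$$\Lambda_n(x,t)=\min\{(a(x,t)-n+1)_+,\,n+1\}^{d-1},\qquad\lambda_n=2^{1-d}n^{2-d},\qquad\epsilon_n=4^{-n}\sqrt n .$$
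The following count is essentially that of [2, Section 2].

**Lemma 2.1.** *For $i\ge0$, at most $(i+1)^{d-1}\Lambda_n(x,t)$ dyadic boxes of volume $2^{-n-i}$ contain both $x$ and $t$. For every $x\in[0,1)^d$,*
$$\int_\Omega\Lambda_n(x,t)^2e^{\lambda_n\Lambda_n(x,t)}\,dt\le C_d\,2^{-n}n^{d-1}.$$

### 2.3 Standard tools

For a probability measure $Q$ and independent samples $t_1,\dots,t_m$ from it, write $Qu=\int u\,dQ$ and $Q_mu=\frac1m\sum_iu(t_i)$.

**Lemma 2.2 (sampling).** *Let $\lambda>0$, and let $\mathcal U$ consist of at most $M$ bounded functions with $Q(u^2e^{\lambda|u|})\le v$. Then*
$$\Delta:=\sup_{u\in\operatorname{conv}(\pm\mathcal U)}(Q|u|-Q_m|u|)\quad\text{satisfies}\quad\Delta\ge0,\qquad\mathbb E\Delta\le\frac{2\log(2M)}{\lambda m}+\lambda v .$$

**Lemma 2.3 (duality).** *Let $y,z_1,\dots,z_m\in\mathbb R^M$. Suppose that $\langle\mu,y\rangle\le\sum_i|\langle\mu,z_i\rangle|+\eta$ whenever $\|\mu\|_1\le1$. Then $\|y-\sum_ic_iz_i\|_\infty\le\eta$ for some $c\in[-1,1]^m$.*

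**Lemma 2.4 (selection).** *Let $K\subset C(\Omega)$ be totally bounded, $\Theta\subset\mathbb R^m$ convex, $B:\mathbb R^m\to C(\Omega)$ linear, and $\|\cdot\|\le\|\cdot\|_\infty$ a seminorm. Let $\eta>0$, and suppose each $f\in K$ has a $\theta\in\Theta$ with $\|f-B\theta\|\le\eta$. Then there is a bounded continuous map $\theta:K\to\Theta$ with $\|f-B\theta(f)\|\le2\eta$.*

**Lemma 2.5 (odd maps).** *Let $\varphi:\mathbb S^{k-1}\to K_d$ and $\chi:\mathbb S^{k-1}\to\mathbb R^q$ be odd and continuous, where $q\ge0$. If $\|\varphi(z)\|_\infty>\epsilon$ whenever $\chi(z)=0$, then $N_d(\epsilon)\ge k-q$.*

The five lemmas are proved in Appendix A.

## 3 The Power of Shallow Neural Networks

### 3.1 Polynomial cost in high dimension

**Theorem 3.1.** *For $d\ge1$ and $0<\delta\le1/2$, there is a ReLU network with two hidden layers, $O(d^4\delta^{-5}\log\frac d\delta)$ neurons and $O(d\delta^{-2}\log\frac d\delta)$ training parameters that approximates $K_d$ within $\delta8^{-d}$.*

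*Proof.* Let $Q$ be the product probability measure whose factors have density $8G(\frac12,t)$. Put $\omega(x,t)=G(x,t)/G(\frac12,t)$ and $\omega_d(x,t)=\prod_j\omega(x_j,t_j)$. Then $8^dTg(x)=Q(g\,\omega_d(x,\cdot))$.

Consider one coordinate, with $x=\frac12+u$ and $u\ge0$. We have $\omega=1-2u$ for $t\le\frac12$, $\omega\le1+2u$ everywhere, and $Q\omega=1-4u^2$. Hence
$$Q(\omega\mathbf 1_{t<1/2})=\tfrac12(1-2u),\qquad Q(\omega\mathbf 1_{t>1/2})=(1-2u)(\tfrac12+2u),\tag{2}$$
and
$$Q\omega^2\le\tfrac12(1-2u)^2+(1+2u)(1-2u)(\tfrac12+2u)=1-8u^3\le1 .$$
By symmetry and independence, $Q\,\omega_d(x,\cdot)^2\le1$ for all $x\in\Omega$, in every dimension.

Let $\bar x$ be the nearest point to $x$ in $[\delta/d,1-\delta/d]^d$, and define $u_x(t)=\min\{\omega_d(\bar x,t),1/\delta\}$. Replacing $x$ by $\bar x$ costs at most $4\delta$, and truncation costs at most $\delta Q\omega_d^2$. So for $\|g\|_\infty\le1$,
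$$|8^dTg(x)-Q(gu_x)|\le5\delta .$$

The function $x_j\mapsto\log\omega(\bar x_j,t_j)$ is $(d/\delta)$-Lipschitz, and $s\mapsto\min\{e^s,1/\delta\}$ is $(1/\delta)$-Lipschitz. Thus $x\mapsto u_x(t)$ is $(d/\delta^2)$-Lipschitz. Take a grid of mesh at most $\delta^3/d^2$ with $M$ points, where $\log M=O(d\log\frac d\delta)$.

Apply Lemma 2.2 to the functions $u_x$ on this grid, with $\lambda=\delta$, $v=e$ and $m=\lceil2\delta^{-2}\log(2M)\rceil$. Fix a sample with $\Delta\le4\delta$. For $\|\mu\|_1\le1$,
$$\sum_x\mu_xQ(gu_x)\le Q\Big|\sum_x\mu_xu_x\Big|\le Q_m\Big|\sum_x\mu_xu_x\Big|+4\delta .$$
Lemma 2.3 gives $c\in[-1,1]^m$ such that $\frac1m\sum_ic_iu_x(t_i)$ is within $4\delta$ of $Q(gu_x)$ on the grid. It is then within $6\delta$ on $\Omega$, and so within $11\delta$ of $8^dTg$. Lemma 2.4 makes $c$ continuous in $f$, with error $22\delta$.

It remains to implement each $x\mapsto u_x(t_i)$. A univariate continuous piecewise affine function with $p$ pieces needs $O(p)$ ReLU neurons. The first layer approximates each $\log\omega(\bar x_j,t_{ij})$ within $\delta^2/d$, using $O(d^2\delta^{-3})$ pieces. The second approximates the monotone function $\min\{e^s,1/\delta\}$ within $\delta$ on $\mathbb R$, using $O(\delta^{-2})$ pieces. This adds an error of at most $2\delta$. Finally, replace $\delta$ by $\delta/24$. ∎

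### 3.2 Improving on sparse grids in fixed dimension

In this subsection constants depend on $d$. We add to a sparse grid a comparable number of randomly placed Green functions.

**Theorem 3.2.** *Let $d\ge2$, and let $\sigma\in C^d(\mathbb R)$ have $\sigma^{(d)}\not\equiv0$. For $0<\epsilon\le1/2$, there is a network with a ReLU first layer, a second layer with activation $\sigma$, and $O(\epsilon^{-1/2}(\log\frac1\epsilon)^{d-3/4})$ neurons and nonzero weights that approximates $K_d$ within $\epsilon$.*

*Proof.* Let $G^{(n)}$ be the sum of the terms of (1) with $|R|\le2^{-n}$. Lemma 2.1 gives $0\le G^{(n)}\le C_12^{-n}\Lambda_n$. For fixed $t$, the difference $G_d-G^{(n)}$ has at most $n^d$ nonzero terms, each 2-Lipschitz in $x$. So $G^{(n)}$ is $O(n^d)$-Lipschitz in $x$.

Apply Lemma 2.2 with Lebesgue measure to the functions $2^nG^{(n)}(x,\cdot)/C_1$, for $x$ in a grid of mesh $8^{-n}$. Take $m=D_n$ and $\lambda=\lambda_n/\sqrt n$. By Lemma 2.1,
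$$\mathbb E\Delta\le\frac{Cn}{\lambda2^nn^{d-1}}+C\lambda2^{-n}n^{d-1}\le C2^{-n}\sqrt n .$$
Fix a sample satisfying this bound. As in the previous proof, every $g$ with $\|g\|_\infty\le1$ admits $c\in[-1,1]^m$ with
$$\sup_{x\in\Omega}\Big|\int G^{(n)}(x,t)g(t)\,dt-\frac1m\sum_ic_iG^{(n)}(x,t_i)\Big|\le C\epsilon_n .$$
Therefore $K_d$ lies within $C\epsilon_n$ of the span of the $G_d(\cdot,t_i)$ and the $\phi_R$ with $|R|>2^{-n}$. These are $O(D_n)$ fixed functions, and Lemma 2.4 supplies bounded continuous coefficients.

Each of these functions is a product of $d$ hat functions $y_1,\dots,y_d$, which the first layer computes exactly. Choose $b$ with $\sigma^{(d)}(b)\ne0$. As $h\to0$, uniformly for $y\in[0,1]^d$,
$$\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\,\sigma(b+h\langle s,y\rangle)=(2h)^d\big(\sigma^{(d)}(b)+o(1)\big)\,y_1\cdots y_d .$$
So $2^d$ neurons compute the product to any precision. Choose $n$ with $\epsilon_n$ a small multiple of $\epsilon$, and note that $D_n\asymp\epsilon_n^{-1/2}n^{d-3/4}$. ∎

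**Remark 3.3.** The sparse grid error for $f=T1$ is $\int G^{(n)}(x,t)\,dt$, whose mean over $x$ has order $4^{-n}n^{d-1}$. Sparse grid interpolation thus loses a factor $n^{d-3/2}$ against the network above, at the same size.

## 4 The Power of Deep Neural Networks

Our main result needs no relation between $d$ and $\epsilon$.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge1$ and $0<\epsilon\le8^{-d}$, and put*
$$L=d\log\frac d\epsilon,\qquad N=\min\{N_d(c\epsilon),H_d(c\epsilon)\}.$$
*Then a ReLU network with depth $O(L)$, $O(L^3N)$ neurons and nonzero weights, and $O(L^2N)$ training parameters approximates $K_d$ within $\epsilon$.*

The term $H_d$ extends the comparison to every encoding by bits, whether continuous or not.

### 4.1 Sampling the columns of a matrix

The proof rests on the next theorem, in which the same integer $n$ governs a lower bound and an upper bound.

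**Theorem 4.2.** *There are absolute constants $c_1\in(0,1)$ and $C$ with the following property. Let $A$ be an $M\times M$ real matrix with no zero entry, and suppose that some row has $\ell^1$ norm larger than $\eta>0$. Then there are a set $X$ of $n\ge1$ rows and a positive probability vector $Q$ on the columns such that:*

*(a) There is a subspace $E\subset\mathbb R^X$ with $\dim E\ge c_1n$ on which $\|A^\top\mu\|_1\ge c_1\eta\sqrt n\,|\mu|$.*

*(b) Draw $m\ge Cn\log(2M)$ columns $t_i$ independently from $Q$. There is a set $Y$ of rows, depending only on the sample, that contains each given row with probability at least $7/8$. For every $g\in[-1,1]^M$, some $c\in[-1,1]^m$ satisfies*
$$\Big|(Ag)_x-\frac2m\sum_{i=1}^mc_i\frac{A_{xt_i}}{Q_{t_i}}\Big|\le199\eta\qquad\text{for all }x\in Y .$$

*Proof.* **Step 1: choice of $X$ and $Q$.** For a set $X$ of linearly independent rows, let $a_t=(A_{xt})_{x\in X}$. For $w\in(0,\infty)^M$, define
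$$\Sigma_X(w)=\sum_t\frac{a_ta_t^\top}{w_t},\qquad\Phi_X(w)=\log\det\Sigma_X(w)+\sum_tw_t,\qquad\Phi(X)=\inf_w\Phi_X(w).$$
In particular $\Phi(\emptyset)=0$.

For nonempty $X$ the infimum is attained. Indeed, $\Phi_X(w)\ge\log\det\Sigma_X(\mathbf1)-|X|\log\|w\|_\infty+\|w\|_\infty$, so sublevel sets are bounded. For bounded $w$, the determinant tends to infinity when some $w_t\to0$, because $a_t\ne0$. At a minimizer,
$$a_t^\top\Sigma_X(w)^{-1}a_t=w_t^2,\qquad\text{and hence}\qquad\sum_tw_t=|X| .\tag{3}$$

Choose $X$ to maximize $\Phi(X)-|X|\log\eta^2$. It is nonempty, since $\Phi(\{x\})=1+\log\|A_{x\cdot}\|_1^2$. Let $n=|X|$, let $w$ be its minimizer, and put
$$\Sigma=\Sigma_X(w),\qquad Q_t=\frac{w_t}n,\qquad r_t=\frac{\sqrt n\,\Sigma^{-1/2}a_t}{w_t}.$$
Then $Q(rr^\top)=I$ and $|r_t|^2=n$. For $\mu\in\mathbb R^X$,
$$(A^\top\mu)_t/Q_t=\sqrt n\,\langle\Sigma^{1/2}\mu,r_t\rangle .\tag{4}$$
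Let $V$ be the space of functions $t\mapsto\langle h,r_t\rangle$, and let $\Pi$ be the orthogonal projection onto $V$ in $L^2(Q)$.

**Step 2: deleting rows proves (a).** Let $Z\subset X$ be nonempty and $X'=X\setminus Z$. Let $w'$ be the minimizer for $X'$, or $w'=0$ if $X'$ is empty. For any weights $\tilde w$, let $S(\tilde w)$ be the Schur complement of the $X'$ block in $\Sigma_X(\tilde w)$.

We have $\Phi_{X'}(w+w')\le\Phi(X')+n$. Monotonicity of Schur complements and maximality of $X$ give
$$\log\det S(w)\ge\log\det S(w+w')=\Phi_X(w+w')-\Phi_{X'}(w+w')\ge|Z|\log\eta^2-n .$$
Since $S(w)^{-1}=(\Sigma^{-1})_{ZZ}$, every principal minor of $\Sigma^{-1}$ of order $k$ is at most $e^n\eta^{-2k}$.

The sum of these minors is the $k$th elementary symmetric function of the eigenvalues. For $k=\lceil n/2\rceil$, the $k$th largest eigenvalue of $\Sigma^{-1}$ is therefore at most $(2e)^2\eta^{-2}$. So $\Sigma$ has an invariant subspace $U$ of dimension $q\ge n/2$ on which $|\Sigma^{1/2}\mu|\ge\eta|\mu|/(2e)$.

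On $U$, consider the norm $\|h\|=Q|\langle h,r\rangle|\le|h|$. If $P_U$ is the Euclidean projection onto $U$, the Gaussian mean of this norm is
$$\sqrt{2/\pi}\;Q|P_Ur|\ge\sqrt{2/\pi}\;Q|P_Ur|^2/\sqrt n=\sqrt{2/\pi}\;q/\sqrt n .$$
Its mean $\mathsf m$ on the unit sphere is thus at least $1/\sqrt\pi$.

Milman's form of Dvoretzky's theorem [15, Chapter 4] states that a norm $\|\cdot\|\le|\cdot|$ on $\mathbb R^q$ satisfies $\|h\|\ge\mathsf m|h|/2$ on a subspace of dimension at least $c\,\mathsf m^2q$. Let $E$ be the image of this subspace under $\Sigma^{-1/2}$. Identity (4) now gives (a).

**Step 3: adding a row gives a decomposition.** We claim that every row $x$ satisfies
$$A_{x\cdot}/Q=v_x+b_x+s_x,\qquad v_x\in V,\quad b_x\perp V,$$
$$|b_x|\le3n\eta,\qquad Qb_x^2\le4n\eta^2,\qquad Q|s_x|\le6\eta .\tag{5}$$
This is immediate if the row lies in the span of $X$.

Otherwise, let $w'$ be the minimizer for $X\cup\{x\}$. Let $y$ be row $x$ minus its projection onto the span of $X$, for the inner product with weights $1/w'_t$. Put $\mathcal E=\Phi_X(w')-\Phi(X)\ge0$. The Gram determinant formula gives
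$$\Phi(X\cup\{x\})=\Phi(X)+\mathcal E+\log\sum_ty_t^2/w'_t .$$
By maximality,
$$\sum_ty_t^2/w'_t\le\eta^2e^{-\mathcal E}.\tag{6}$$

By the Cauchy–Binet formula, $\log\det\Sigma_X$ is convex in the logarithms of the weights. By (3), its gradient in these variables at $w$ is $-w$. With $\rho_t=w'_t/w_t$, it follows that
$$\mathcal E\ge\sum_tw_t(\rho_t-1-\log\rho_t)\ge\frac14\sum_{\rho_t\ge4}w'_t .$$
Together with (6) and the Cauchy–Schwarz inequality, this yields
$$\sum_{\rho_t\ge4}|y_t|\le\eta\sqrt{4\mathcal Ee^{-\mathcal E}}\le2\eta,\qquad\sum_{\rho_t<4}\frac{y_t^2}{w_t}\le4\eta^2 .$$
By the second bound, the indices with $\rho_t<4$ and $|y_t|>\eta w_t$ contribute at most $4\eta$ to $\sum|y_t|$.

Let $b_x$ be the restriction of $y/Q$ to $\{\rho_t<4,\ |y_t|\le\eta w_t\}$, and let $s_x$ be the rest of $y/Q$. Then $|b_x|\le n\eta$, $Qb_x^2\le4n\eta^2$ and $Q|s_x|\le6\eta$. Moreover, $|\Pi b_x|\le\sqrt n\,(Qb_x^2)^{1/2}\le2n\eta$. Moving $\Pi b_x$ into $v_x$ proves (5).

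**Step 4: proof of (b).** Let $\mathcal U$ consist of the functions $b_x/\eta$ and $\langle r_t,r_\cdot\rangle$, over all rows $x$ and columns $t$. They are bounded by $3n$ and have second moment at most $4n$. Lemma 2.2 with $\lambda=1/(1000n)$ and $v=5n$ gives $\mathbb E\Delta\le1/32$, provided $C$ is large.

Define $Y=\{x:Q_m|s_x|\le96\eta\}$ if $\Delta\le1/2$, and $Y=\emptyset$ otherwise. Two applications of Markov's inequality give $\mathbb P(x\in Y)\ge7/8$.

Suppose $Y\ne\emptyset$, and let $\mu$ be supported on $Y$ with $\|\mu\|_1\le1$. Put $u=\sum_x\mu_x(v_x+b_x)$. Then
$$u=\Pi u+\sum_x\mu_xb_x,\qquad\Pi u=\sum_tQ_tu(t)\langle r_t,r_\cdot\rangle .$$
Thus $u\in(Q|u|+\eta)\operatorname{conv}(\pm\mathcal U)$, and $\Delta\le1/2$ gives $Q|u|\le2Q_m|u|+\eta$. Restoring the terms $s_x$, we obtain
$$\|A^\top\mu\|_1\le Q|u|+6\eta\le2Q_m|A^\top\mu/Q|+199\eta .$$
Since $\langle\mu,Ag\rangle\le\|A^\top\mu\|_1$, Lemma 2.3 proves (b). ∎

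### 4.2 Proof of Theorem 4.1

Let $\eta=\epsilon/1000$ and $h=1/\lceil4d/(c_1\eta)\rceil$. Divide $\Omega$ into $M=h^{-d}$ cubes of side $h$, so that $\log(2M)=O(L)$. For cube centers $x,t$, put $A_{xt}=h^dG_d(x,t)>0$. If $\|g\|_\infty\le1$ and $\bar g$ is its vector of cube averages, then
$$|Tg(x)-(A\bar g)_x|\le dh\le c_1\eta/4 .\tag{7}$$
Some row has norm at least $8^{-d}-2dh>\eta$, so Theorem 4.2 applies.

**The lower bound.** Identify vectors with functions that are constant on the cubes. For $\mu\in E$ with $|\mu|=1$, let $g_\mu$ be $\tau A^\top\mu$ clipped coordinatewise to $[-1,1]$. For $\tau$ large enough, uniformly in $\mu$,
$$\langle\mu,Ag_\mu\rangle\ge\tfrac34c_1\eta\sqrt n .$$
Since $\|\mu\|_1\le\sqrt n$, (7) gives $\|Tg_\mu\|_\infty\ge c_1\eta/2$. The map $\mu\mapsto Tg_\mu$ is odd and continuous. Lemma 2.5 yields $N_d(c_1\eta/4)\ge c_1n$.

By (a) and duality, the orthogonal projection of $\{(Ag)|_X:\|g\|_\infty\le1\}$ onto $E$ contains a ball of radius $c_1\eta\sqrt n$. By (7), a $(c_1\eta/4)$-cover of $K_d$ gives a cover of this ball by balls of half its radius. Comparing volumes gives $H_d(c_1\eta/4)\ge c_1n$. With $c=c_1/4000$, we conclude that $n\le N/c_1$.

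**The network.** Draw $J$ independent samples as in (b), each of size $m=O(nL)$, where $J=O(L)$ is odd and larger than $8\log M$. The quantity $\frac1m\sum_ih^d/Q_{t_i}$ has mean one. If it exceeds 8, discard that sample: replace its set $Y$ by $\emptyset$ and its output by zero.

Each center still lies in each set $Y_j$ with probability at least $3/4$. By Hoeffding's inequality, it lies in fewer than half of them with probability at most $e^{-J/8}<1/M$. We can therefore fix samples such that every center lies in a majority of the $Y_j$.

By (b), (7) and Lemma 2.4, there are coefficients $\theta_{ji}$, continuous in $f$, such that
$$F_j=\sum_{i=1}^m\theta_{ji}G_d(\cdot,t_{ji}),\qquad\sum_i|\theta_{ji}|\le16,\qquad|F_j-f|\le400\eta\ \text{ on }Y_j .$$
The median of $F_1,\dots,F_J$ is within $400\eta$ of $f$ at every center. It is 16-Lipschitz, so it is within $405\eta$ of $f$ on $\Omega$.

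Each $G_d(\cdot,t_{ji})$ is a product of $d$ hat functions. A binary tree of Yarotsky's multiplication networks [21, Proposition 3] approximates it within $\eta$, with $O(d\log\frac d\eta)=O(L)$ weights and depth $O(L)$. This adds at most $16\eta$ to the error.

Minima and maxima of two numbers are exact ReLU operations. A sorting network of size $O(J^2)$ and depth $O(J)$ therefore computes the median. The whole network has $Jm=O(L^2N)$ training parameters, size $O(L^3N)$, and error at most $421\eta<\epsilon$. ∎

### 4.3 Generalization to other kernels

**Theorem 4.3.** *Let $\kappa:\Omega\times\Omega\to\mathbb R$ be 1-Lipschitz in each argument, and let*
$$K=\Big\{\int\kappa(\cdot,t)g(t)\,dt:\|g\|_\infty\le1\Big\},\qquad0<\epsilon\le\min\Big\{\tfrac12,\ \sup_{f\in K}\|f\|_\infty\Big\}.$$
*Define $L$ and $N$ for $K$ as in Theorem 4.1. Then every $f\in K$ is within $\epsilon$ of the median of $O(L)$ linear combinations. Each combination uses a constant and $O(LN)$ fixed functions $\kappa(\cdot,t)$, with coefficients continuous in $f$.*

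*Proof.* Add to $\kappa$ a constant of size at most $dh/2$ so that no entry of $A$ vanishes. Each point is within $dh/2$ of a center, so (7) still holds. Section 4.2 then applies unchanged, up to and including the construction of the median. ∎

When $\kappa(\cdot,t)$ is a neuron with weights $t$, this is a random feature class of the type studied in [17].

## 5 Lower Bounds for Other Function Approximators

### 5.1 Continuous approximators in fixed dimension

In this subsection constants depend on $d$, and $n$ is large.

**Theorem 5.1.** *For every $d\ge2$, $N_d(\epsilon)\asymp_d\epsilon^{-1/2}(\log\frac1\epsilon)^{d-3/4}$ as $\epsilon\to0$.*

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and by letting $\psi''$ take the values $1,-1,-1,1,-1,1,1,-1$ on the eighths of $[0,1]$. Then $\psi''$ is orthogonal to quadratic polynomials. Hence $\psi(1)=\psi'(1)=\int\psi=0$, and $|\psi|\le1$.

For a dyadic box $R$ of volume $2^{-n}$, let $\psi_R$ be the tensor product of copies of $\psi$ rescaled to its sides. Write $\Psi(x)=(\psi_R(x))_R\in\mathbb R^{D_n}$ and $F_\theta=\langle\theta,\Psi\rangle$. The next lemma is a topological version of [2, Theorem 2.1]. Its proof uses the same exponential average of a Gaussian field.

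**Lemma 5.2.** *There are $k\asymp D_n$ and an odd continuous map $\theta:\mathbb S^{k-1}\to\mathbb R^{D_n}$ such that $\|\theta(z)\|_\infty\le C$ and $\|F_{\theta(z)}\|_\infty\ge c\sqrt{nS_n}$ for all $z$.*

*Proof.* Let $\xi$ be standard Gaussian in $\mathbb R^{D_n}$. Put $\rho=\sqrt{\lambda_n}$ and $\beta=\|\psi\|_2^{2d}$, and define
$$W(x)=e^{\rho F_\xi(x)-\rho^2|\Psi(x)|^2/2},\qquad\zeta=\int W\Psi\,dx,\qquad\mathcal B=\{\theta:\|F_\theta\|_\infty\le\rho\beta S_n/2\}.$$
Note that $\rho S_n\asymp\sqrt{nS_n}$.

We have $\mathbb EW=1$ and $\mathbb E\langle\xi,\zeta\rangle=\rho\int|\Psi|^2=\rho\beta S_n$. For $\theta\in\mathcal B$, we also have $\langle\theta,\zeta\rangle\le\frac12\rho\beta S_n\int W$. Therefore
$$\mathbb E\big[\operatorname{dist}(\xi,\mathcal B)\,|\zeta|\big]\ge\rho\beta S_n/2 .$$

Let $\Gamma(x,y)=\langle\Psi(x),\Psi(y)\rangle$. Then $\iint\Gamma=0$ and $|\Gamma|\le\Lambda_n$. Lemma 2.1 gives
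$$\mathbb E|\zeta|^2=\iint\Gamma\,(e^{\rho^2\Gamma}-1)\le\rho^2\iint\Lambda_n^2e^{\lambda_n\Lambda_n}\le C\rho^22^{-n}S_n .$$
By the Cauchy–Schwarz inequality, $\mathbb E\operatorname{dist}(\xi,\mathcal B)^2\ge c_0D_n$.

Let $[\xi]$ denote $\xi$ clipped coordinatewise to $[-\ell,\ell]$. Choose the constant $\ell$ so that $\mathbb E|\xi-[\xi]|^2\le c_0D_n/4$. The function $I(\xi)=\operatorname{dist}([\xi],\mathcal B)$ is 1-Lipschitz, so its variance is at most one, and $\mathbb EI^2\ge c_0D_n/4$. Hence $\mathbb EI\ge2\gamma\sqrt{D_n}$ for a constant $\gamma>0$. Gaussian concentration gives
$$\mathbb P(I\le\gamma\sqrt{D_n})\le e^{-\gamma^2D_n/2}.$$

Take a $D_n\times k$ standard Gaussian matrix $B$, with $k=\lfloor c'D_n\rfloor$. The sphere has a $(\gamma/4)$-net of size at most $(1+8/\gamma)^k$. If $c'$ is small, then with positive probability $\|B\|\le3\sqrt{D_n}$ and $I(Bz)>\gamma\sqrt{D_n}$ on this net. It follows that $I(Bz)>0$ on the whole sphere. Set $\theta(z)=[Bz]$. ∎

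*Proof of Theorem 5.1.* The upper bound is Theorem 3.2. For the lower bound, let $P_\theta=(-1)^d4^{-n}D^{(2,\dots,2)}F_\theta$, so that $TP_\theta=4^{-n}F_\theta$.

Split $P_{\theta(z)}$ into $S_n$ bounded terms, one for each shape. The term with side lengths $2^{-r_j}$ is, in the variable $x_j$, a dyadic martingale difference at step $r_j+3$. Burkholder's and Minkowski's inequalities give $\|\sum_id_i\|_4^2\le C\sum_i\|d_i\|_4^2$ for martingale differences $d_i$. Applying this in each variable yields $\|P_{\theta(z)}\|_4\le C\sqrt{S_n}$. After rescaling, we have an odd continuous family $p_z$ with
$$\|p_z\|_4\le1,\qquad\|Tp_z\|_\infty\ge c_2\epsilon_n .$$

We pass to bounded functions by adapting the interpolation argument of [12, Section 3.2]. Belinsky's theorem [12, (4.1)] states that the periodic mixed Sobolev ball $\mathbf W^2_2$ lies within $C_dq^{-2}(\log q)^{2(d-1)+1/2}$ of a $q$-dimensional space, in the uniform norm. After mollification, that space consists of continuous functions.

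By odd reflection, the theorem applies to $K'=\{Tg:\|g\|_2\le1\}$. Take $q=\lfloor k/2\rfloor$ and call the resulting space $V$. Lemma 2.4 gives a continuous map $\sigma:K'\to V$ with $\|f-\sigma(f)\|_\infty\le C_2\epsilon_n$. Replacing $\sigma$ by its odd part preserves this bound.

Let $g_z$ be $p_z$ clipped to $[-\tau,\tau]$, where $\tau=2C_2/c_2$. Since $|p_z-g_z|\le p_z^2/\tau$, we may define
$$\varphi(z)=Tg_z/\tau\in K_d,\qquad\chi(z)=\sigma\big(\tau T(p_z-g_z)\big)\in V .$$
If $\chi(z)=0$, then $\|T(p_z-g_z)\|_\infty\le c_2\epsilon_n/2$, and so $\|\varphi(z)\|_\infty\ge c_2\epsilon_n/(2\tau)$. Lemma 2.5 gives
$$N_d\big(c_2\epsilon_n/(3\tau)\big)\ge k/2\asymp\epsilon_n^{-1/2}n^{d-3/4}.$$
Monotonicity extends the bound to all small $\epsilon$. ∎

### 5.2 Continuous approximators in high dimension

Regard a function $g:\{\pm1\}^d\to[-1,1]$ as a function on $\Omega$ through $s_j=\operatorname{sign}(t_j-\frac12)$. Write $g(y)$ also for its multilinear extension. By (2), with $x_j=\frac12+u_j$,
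$$8^dTg(x)=g(y)\prod_j(1-4u_j^2),\qquad y_j=\frac{2u_j}{1+2|u_j|}.\tag{8}$$
Expectations and $L^p$ norms on $\{\pm1\}^d$ refer to the uniform measure.

**Theorem 5.3.** *If $d^{-1/2}\le\delta\le10^{-3}$, then $N_d(\delta8^{-d})\ge cd/\delta^2$.*

*Proof.* Let $k=\lfloor(1000\delta)^{-2}\rfloor$, so that $1\le k\le d/2$. Split $s=(s',s'')$ into $k$ and $d-k$ coordinates. For a matrix $\Theta$ of Frobenius norm one, put $P=\langle s',\Theta s''\rangle$, and let $g$ be $P/6$ clipped to $[-1,1]$. Since $\mathbb EP^2=1$ and $\mathbb EP^4\le9$, we have $\mathbb E[gP]\ge\frac16(1-\frac9{36})=\frac18$.

Put $g_i(s'')=\mathbb E_{s'}[gs'_i]$ and $\gamma_i=\mathbb E[g_is'']$. Then $\sum_i|\gamma_i|^2\ge1/64$ and $\sum_i\|g_i\|_2^2\le1$. So some $i$ satisfies
$$128|\gamma_i|^2\ge\|g_i\|_2^2+1/k .$$

Take $y=(e_i/3,y'')$ with $y''=\gamma_i/(5|\gamma_i|)$. As $g$ is odd in each of $s'$ and $s''$, we have $g(y)=g_i(y'')/3$, and $g_i$ has only terms of odd degree. By the Cauchy–Schwarz inequality, its terms of degree at least three contribute at most $5^{-3}\|g_i\|_2\le12|\gamma_i|/125$. Hence
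$$g(y)\ge|\gamma_i|/30\ge1/(360\sqrt k).$$

The product in (8) is at least $1-\frac94|y|^2\ge\frac12$. Thus $8^d\|Tg\|_\infty>\delta$. Applying Lemma 2.5 to $\Theta\mapsto Tg$ gives $N_d(\delta8^{-d})\ge k(d-k)$. ∎

### 5.3 Methods based on linear measurements

Consider a deterministic method that evaluates $N$ linear functionals of $f$, possibly chosen adaptively, and returns an arbitrary function of the results.

**Theorem 5.4.** *Let $1\le k\le d$. If such a method approximates $K_d$ with relative error at most $4^{-k-1}$, then*
$$N\ge\frac18\binom dk^{1/2}.$$

*Proof.* For $Z\subset\{1,\dots,d\}$ of size $k$, put $s_Z=\prod_{j\in Z}s_j$. In (8), take $u_j=\pm\frac14$ on $Z$ and $u_j=0$ elsewhere. Averaging against the product of the signs gives
$$8^d\|Tg\|_\infty\ge4^{-k}|\mathbb E[gs_Z]| .$$

On these functions, the functionals used for the input $f=0$ have the form $g\mapsto\mathbb E[gv]$. Their representers span a space $V$ of dimension at most $N$. If $|g|\le1$ and $g\perp V$, the method returns the same output for $Tg$ and $-Tg$, so $|\mathbb E[gs_Z]|\le1/4$. By duality, there is $v_Z\in V$ with $\|s_Z-v_Z\|_1\le1/4$. In particular $N\ge1$.

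Take an Auerbach basis $(b_i)$ of $(V,\|\cdot\|_1)$, that is, a basis of unit vectors whose coordinate functionals have norm one. With $w=\sum_i|b_i|$, we have $|v|\le\|v\|_1w$ for $v\in V$, and $\mathbb Ew\le N$. The set $S=\{w\le4N\}$ has probability at least $3/4$. Since $\|v_Z\|_1\le2$,
$$\|v_Z\mathbf1_S\|_2^2\le16N,\qquad\mathbb E[s_Zv_Z\mathbf1_S]\ge\tfrac12 .$$

The projection of $s_Z$ onto $V\mathbf1_S$ therefore has squared norm at least $1/(64N)$. The $s_Z$ are orthonormal, so these squared norms sum to at most $N$. Hence $\binom dk\le64N^2$. ∎

## 6 Conclusion and Discussion

Neural networks are optimal continuous approximators of Korobov functions. This holds up to constants in fixed dimension $d\ge2$. Uniformly in the dimension, it holds up to a polynomial in $d\log\frac d\epsilon$ and an absolute factor in the error. Their cost is polynomial in $d$ and the inverse relative error, and no method based on linear measurements achieves this.

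Three questions remain. We do not know how far the factor $L^3$ in Theorem 4.1 can be reduced. We do not know whether ReLU activations alone attain the size in Theorem 3.2. Finally, our results concern representation, and we give no efficient training procedure. By Theorem 5.4, such a procedure would have to use randomization or information other than linear measurements of $f$.

## Appendix A. Proofs of Section 2

**Proof of Lemma 2.1.** A dyadic box of given volume containing $x$ is determined by its first $d-1$ side lengths. If its volume is $2^{-k}$ and it also contains $t$, each side length has at most $\min\{(a-k+1)_+,k+1\}$ possible values. The first claim follows from $n+i+1\le(n+1)(i+1)$.

For fixed $x$, the set $\{t:a(x,t)=n+i\}$ has measure $S_{n+i}2^{-n-i-d}$. On this set, $\Lambda_n\le(i+1)^{d-1}$ and $\lambda_n\Lambda_n\le(i+1)/2$. The integral is therefore at most
$$2^{-n}(n+1)^{d-1}\sum_{i\ge0}(i+1)^{3(d-1)}2^{-i}e^{(i+1)/2}.$$
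The series converges because $\sqrt e<2$. ∎

**Proof of Lemma 2.2.** Taking $u=0$ shows that $\Delta\ge0$. Let $\varepsilon_i$ be independent uniform signs. Symmetrization and the contraction principle [9, Chapter 4] give
$$\mathbb E\Delta\le\frac2m\,\mathbb E\sup_{u\in\operatorname{conv}(\pm\mathcal U)}\sum_i\varepsilon_i|u(t_i)|\le\frac2m\,\mathbb E\max_{u\in\pm\mathcal U}\sum_i\varepsilon_iu(t_i).$$
Since $Q\cosh(\lambda u)\le1+\lambda^2v/2$, Jensen's inequality bounds the last expectation by $\log(2M)/\lambda+m\lambda v/2$. ∎

**Proof of Lemma 2.3.** By the minimax theorem,
$$\min_{c\in[-1,1]^m}\Big\|y-\sum_ic_iz_i\Big\|_\infty=\max_{\|\mu\|_1\le1}\Big(\langle\mu,y\rangle-\sum_i|\langle\mu,z_i\rangle|\Big)\le\eta .\qquad∎$$

**Proof of Lemma 2.4.** Cover $K$ by finitely many open uniform $\eta$-balls with centers $f_i\in K$, and choose $\theta_i$ for each $f_i$. For a subordinate partition of unity $(\pi_i)$, put $\theta(f)=\sum_i\pi_i(f)\theta_i$. Then $\|f-B\theta(f)\|\le\sum_i\pi_i(f)\|f-B\theta_i\|\le2\eta$. ∎

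**Proof of Lemma 2.5.** This is the Borsuk argument of [7]. Suppose that an approximator $(a,\mathcal M)$ has $N<k-q$ parameters. By the Borsuk–Ulam theorem, the odd map
$$z\mapsto\big(a(\varphi(z))-a(-\varphi(z)),\ \chi(z)\big)$$
has a zero. At that point, $\varphi(z)$ and $-\varphi(z)$ receive the same approximation, and $\chi(z)=0$. One of them thus has error at least $\|\varphi(z)\|_\infty>\epsilon$. ∎
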